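# Tapering the VCG Mechanism: Truthful Reverse Auctions for Relay Selection and Power Control with Guaranteed Base Station Utility in D2D Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station (BS) hires relays with private energy costs to serve $D$ destination nodes, and chooses their transmit powers. Aditya et al. gave a truthful and individually rational auction for this problem, without a bound on the BS's utility. That utility can be zero while the full-information optimum OPT is arbitrarily large. We propose truthful and individually rational auctions with utility guarantees that need no prior. They cover four standard relaying schemes with continuous nondecreasing interference costs. Money is measured in units of the revenue from one nat per channel use.

When relays spend power only on transmission and $D\ge2$, a deterministic auction earns at least $\mathrm{OPT}-D\ln(1+\mathrm{OPT}/D)-4D$. In the worst case this is optimal up to $O(D)$, even among randomized auctions. In the same setting, Kraft's inequality characterizes the achievable loss per relay up to an additive constant. If, in addition, interference costs are linear and a power headroom condition holds, the best achievable fraction of OPT is exactly $1/4$. With arbitrary processing powers, a randomized auction incurs one further loss term, whose coefficient $1/e$ is optimal.

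## 1 Introduction

With Device-to-Device (D2D) communication, a BS can reach a poorly covered user through a nearby handset. The owner of the handset must be compensated for the battery energy spent, and only the owner knows what that energy is worth. Relays are therefore often selected by a *reverse auction*, which should make it safe to participate and pointless to lie. An operator also needs to keep a good part of the value that relaying creates.

Aditya, Pancholi, Priyanka and Kasbekar [1] study this problem for underlay D2D networks. In their most flexible scenario, the BS chooses both the assignment of relays and their powers, with the aim of approximately maximizing its own utility. Their Theorem 5 states that the resulting auction is truthful and individually rational. The BS's utility is compared with OPT, the utility of a BS that knows all costs, only by simulation. As we recall in Section 4, the auction may hand the whole of OPT to the relays.

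In this paper, we determine how much of this loss is unavoidable. Rates grow only logarithmically with power, so a large reduction in power costs little revenue. The relay's information rent, in contrast, is linear in the power bought. Our *tapered auction* keeps the efficient assignment, but buys a smaller and smaller fraction of each further increment of power as a relay's advantage over its competitors grows. It is truthful and individually rational (Theorem 1). Calling OPT minus the BS's utility the *loss*, we prove the following.

1. *Logarithmic loss.* With zero processing powers and $D\ge2$, the loss is at most $D\ln(1+\mathrm{OPT}/D)+4D$ (Theorem 2). For every $s\ge1$, there is a network in which every truthful and individually rational auction loses at least $D(\ln s-2)$ on some instance with $\mathrm{OPT}\le sD$ (Theorem 6). For $D=1$, an additional term of order $\ln\ln\mathrm{OPT}$ is necessary and sufficient.
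2. *All achievable loss functions.* Let $u_i$ be the rent of relay $i$ in the Vickrey-Clarke-Groves (VCG) auction. With zero processing powers, a nonnegative nondecreasing loss $r(u_i)+O(1)$ per selected relay is achievable if and only if $\int_0^\infty e^{-r(u)}du<\infty$ (Theorems 3 and 6).
3. *A constant fraction.* With zero processing powers, linear interference costs and a headroom condition on the power limit, one auction earns at least $\mathrm{OPT}/4$ and also has logarithmic loss. The constant $1/4$ is optimal (Theorems 4 and 7).
4. *Processing power.* For arbitrary processing powers, a randomized auction loses in addition $O(D)$ and a $1/e$ fraction of an explicit part of the value. The coefficient $1/e$ is optimal (Theorems 5 and 8).

Section 2 reviews related work, and Section 3 gives the model. Section 4 describes the VCG based auction and its limitation. Section 5 presents our auctions, and Section 6 compares them with other truthful auctions. Section 7 gives a numerical illustration, and Section 8 concludes.

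## 2 Related Work

Truthful relay assignment with VCG payments is studied in [2], [3]. Power selection and an interference cost for the BS are added in [1]. These auctions optimize capacity or surplus before payments. In contrast, we bound what the BS retains after payments, on every instance.

When the distribution of costs is known, optimal procurement is classical [4], [5]. The idea of reducing quantities to save information rent comes from this literature, and the payment identity we use is that of [4], [6]. Selecting the efficient winner and then making it an offer that depends on the other bids is the idea of Ronen's lookahead auction [7]. Our auctions use no distribution, and must handle a relay whose destination changes with its bid.

The closest work on prior-free guarantees is by Bergemann, Heumann and Morris [8], [9]. For one seller with a linear cost and a buyer with utility $q^\sigma/\sigma$, $0<\sigma<1$, they show that the best guaranteed fraction of the efficient surplus is $\sigma^{\sigma/(1-\sigma)}$ [9]. They also treat convex costs, and give bounds for variable elasticity that are not claimed to be tight. The constant $1/4$ appears in [8] for quadratic screening of one agent. That problem is the low-SINR limit of a single link, and our Theorem 7 adapts their power-law prior. We treat many competing sellers under matching constraints, with Shannon rates and power limits, and we identify the additive loss.

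Prior-free profit maximization in procurement with matroid structure is studied in [10]. For indivisible services with submodular values, recent mechanisms guarantee welfare [11], [12]. For indivisible services, no positive fraction of the optimal buyer utility can be guaranteed without a prior, even with one seller [13]. Our results show that power control removes this obstacle.

We borrow three further ideas. Convergent series with iterated logarithms govern universal codes [14], and also the revenue of auctions with unbounded valuations [15]. In the latter they enter as a multiplicative loss, whereas our loss is additive. The random discount in Section 5.4, and the prior in Theorem 8, come from minimax regret pricing [16], which has been extended to additive bidders in [17]. Finally, we use the relation between VCG rents and the dual of the assignment problem [18].

To our knowledge, the logarithmic loss bound, its characterization by Kraft's inequality, and the guarantee of $\mathrm{OPT}/4$ for networks are new.

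## 3 Network Model and Problem Formulation

### 3.1 Network Model

A cell contains $R$ relay nodes and $D\le R$ destination nodes. Some relay-destination pairs $(i,j)$ are available as *links*. If relay $i$ serves destination $j$ with transmit power $P$, the data rate is $\Gamma_{ij}(P)$ and the BS incurs an interference cost $C_{ij}(P)$.

We assume that $C_{ij}$ is continuous and nondecreasing, with $C_{ij}(0)=0$. Both cost functions proposed in [1, Remark 1] have these properties. A power $P\ge 0$ is *admissible* if $P\le P_m$ and $C_{ij}(P)\le C_T$, where $P_m$ is the power limit and $C_T\ge0$ is the interference threshold. The admissible powers form an interval $[0,\bar P_{ij}]$.

An *allocation* $x$ is a matching of relays to destinations, together with an admissible power $P_i$ for each matched relay. Matched relays are called *winners*.

### 3.2 Game Formulation

**Utility of a relay node.** A winner $i$ consumes power $q_i=P_i+b_i$, where $b_i\ge0$ is its processing power ($P_{c,i}$ in [1]). Any other relay consumes $q_i=0$. If relay $i$ is paid $p_i$, its utility is $p_i-\alpha_iq_i$. The valuation $\alpha_i$ is private and may be any positive number. All other data are known to the BS.

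**Utility of the BS.** The *value* of a link is $V_{ij}(P)=a\Gamma_{ij}(P)-C_{ij}(P)$, where $a>0$ is the revenue per unit rate. The utility of the BS is
$$U=\sum_{(i,j)\in x}V_{ij}(P_i)-\sum_i p_i .$$

**Objective.** An auction is *truthful* if bidding $\alpha_i$ is a dominant strategy. It is *individually rational* (IR) if a truthful relay never has negative utility. A BS that knew the valuations would pay exactly the costs, and would earn
$$\mathrm{OPT}=\max_x \mathrm{SW}(x),\qquad \mathrm{SW}(x)=\sum_{(i,j)\in x}\big[V_{ij}(P_i)-\alpha_i(P_i+b_i)\big].$$
Every IR auction has $U\le\mathrm{OPT}$. We seek truthful and IR auctions with small loss $\mathrm{OPT}-U$.

**Remark 1.** We differ from [1] in two conventions. First, a destination may be left unserved. Second, the threshold $C_T$ restricts the power on a link, whereas [1] deletes a link whose preferred power violates it. Deletion can reward a relay for overbidding in order to keep the link. Both conventions can only increase OPT. If all $b_i=0$ and all pairs are links, some optimal allocation serves every destination.

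### 3.3 Relaying Schemes

With bandwidth $W$, the rate is $\Gamma_{ij}(P)=\frac W2\log_2(1+\sigma_{ij}(P))$ [1], [19]. Let $\gamma_{ij}P$ be the signal to interference plus noise ratio (SINR) from $i$ to $j$. Let $\xi_i$ and $\eta_j$ be the SINRs from the BS to $i$ and to $j$.

| Scheme | $\sigma_{ij}(P)$ |
|---|---|
| Normal relaying | $\gamma_{ij}P$ |
| Amplify-and-forward | $\eta_j+\xi_i\gamma_{ij}P/(1+\xi_i+\gamma_{ij}P)$ |
| Decode-and-forward | $\min\{\xi_i,\ \eta_j+\gamma_{ij}P\}$ |
| Selection relaying | $\eta_j+\gamma_{ij}P$ |

In selection relaying, a relay whose $\xi_i$ is below the decoding threshold has no links.

*Throughout, the unit of money is $aW/(2\ln2)$.* Thus $V_{ij}(P)=\ln(1+\sigma_{ij}(P))-C_{ij}(P)$.

**Lemma 1.** Each $V=V_{ij}$ is continuous. For admissible $P$ and $0<z\le1$,
$$V(0)\ge0,\qquad V(P)\le V(0)+\gamma_{ij}P,\qquad V(zP)\ge V(P)+\ln z. \tag{1}$$

*Proof.* In each scheme, $\sigma$ is continuous, nonnegative, nondecreasing and concave, and $\sigma(P)-\sigma(0)\le\gamma_{ij}P$. This gives the first two inequalities. Concavity gives $1+\sigma(zP)\ge z(1+\sigma(P))$. Together with $C_{ij}(zP)\le C_{ij}(P)$, this gives the third. ∎

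The results of Sections 4.1, 4.2, 5.1 and 5.2 use only the properties in Lemma 1.

## 4 Reverse Auction Based on the VCG Mechanism

### 4.1 Review

Give link $(i,j)$ the weight
$$w_{ij}=\max_{0\le P\le\bar P_{ij}}\big[V_{ij}(P)-\alpha_i(P+b_i)\big].$$
Then OPT is the maximum weight of a matching. Let $\mathrm{OPT}^{-i}$ be the optimum without relay $i$, and let $\mathrm{OPT}^{-i,-j}$ be the optimum without both $i$ and $j$. Put $u_i=\mathrm{OPT}-\mathrm{OPT}^{-i}$.

The *VCG auction* selects an optimal allocation, breaking ties by a fixed rule, and pays each relay $u_i+\alpha_iq_i$. Up to the conventions in Remark 1, this is the auction of [1, Theorem 5]. Its loss is
$$\Delta=\sum_iu_i.$$

We use the following theorem of Leonard [18]: there are numbers $y_j\ge0$ such that
$$u_i+y_j\ge w_{ij}\ \text{ for every link},\qquad \sum_iu_i+\sum_jy_j=\mathrm{OPT}. \tag{2}$$
In particular, $\Delta\le\mathrm{OPT}$.

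### 4.2 The VCG Auction as a Menu

Fix relay $i$ and the other bids. Let $\pi_{ij}=\mathrm{OPT}^{-i}-\mathrm{OPT}^{-i,-j}\ge0$. A *contract* is a pair $(q,p)$ of consumption and payment. The *menu* of relay $i$ is the compact set
$$\{(0,0)\}\ \cup\ \big\{(P+b_i,\ V_{ij}(P)-\pi_{ij}) : (i,j)\text{ a link},\ 0\le P\le\bar P_{ij}\big\}.$$
It does not depend on the bid of $i$. Let $u(\beta)$ be the maximum of $p-\beta q$ over the menu, and call a maximizer *best at $\beta$*.

If $i$ bids $\beta$, the optimum equals $\mathrm{OPT}^{-i}+u(\beta)$. The VCG auction then gives $i$ a contract $K(\beta)=(q(\beta),p(\beta))$ that is best at $\beta$. In particular $u_i=u(\alpha_i)$, and a winner assigned to $j$ has $u_i=w_{ij}-\pi_{ij}\le w_{ij}$.

Fix a constant $g_0>0$ that exceeds every $\gamma_{ij}$, and every $V_{ij}(0)/b_i$ with $b_i>0$.

**Lemma 2.**

(a) If $(q,p)$ is best at $\beta$ and $(q',p')$ is best at $\beta'>\beta$, then $q\ge q'$ and $p-p'\ge\beta(q-q')$.

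(b) The function $u$ is nonnegative and nonincreasing, and $u(\beta)-u(\beta')=\int_\beta^{\beta'}q(y)\,dy$.

(c) The transmit power $P$ of a contract that is best at $\beta$ satisfies $\beta P\le1$.

(d) If $\beta\ge g_0$, every contract that is best at $\beta$ has $q=0$.

*Proof.* The two optimality conditions give $\beta(q-q')\le p-p'\le\beta'(q-q')$, which proves (a). The function $u$ is convex with subgradient $-q(\beta)$, and the menu contains $(0,0)$. This proves (b).

For (c), compare $P$ with $zP$ on the same link. By (1), $\beta P(1-z)\le V(P)-V(zP)\le-\ln z$. Divide by $1-z$ and let $z\uparrow1$.

For (d), (1) shows that every $P>0$ is strictly worse than $P=0$ on the same link. If $b_i>0$, the latter is strictly worse than $(0,0)$. ∎

### 4.3 Limitation of the VCG Auction

Call a network *diagonal* if it uses normal relaying, has no interference cost, and has $\gamma_{ii}=\gamma$ for $i\le D$ and all other $\gamma_{ij}=0$.

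**Example 1.** Take a diagonal network with $\gamma=1$, $P_m=e^\theta$, $b_i=0$ and $\alpha_i=e^{-\theta}$, where $\theta>0$. Each relay $i\le D$ transmits at power $e^\theta-1$, and $u_i=w_{ii}=\theta-1+e^{-\theta}$. Hence $\Delta=\mathrm{OPT}$, and the BS earns nothing, however large $\theta$ is.

## 5 Proposed Reverse Auctions

### 5.1 The Tapered Auction

A *taper* for relay $i$ is a nonincreasing integrable function $\lambda_i:[0,\infty)\to(0,1]$, with $\lambda_i(0)=1$ if $b_i>0$. It may depend on the other bids, but not on the bid of $i$.

Let $g_n=g_0e^{-n}$ for $n\ge0$. Among the contracts of relay $i$ that are best at $g_n$, let $K_n$ be the one with the largest consumption. Put $\omega_n=\lambda_i(u(g_n))$. The *tapered contract* for a bid $\beta\in[g_{m+1},g_m)$ is
$$(\tilde q_i,\tilde p_i)=\sum_{n=0}^{m-1}\omega_n\,(K_{n+1}-K_n)+\omega_m\,(K(\beta)-K_m). \tag{3}$$
For $\beta\ge g_0$ it is $(0,0)$. The auction is given in Fig. 1.

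> 1. Collect the bids and find the allocation of the VCG auction.
> 2. Keep its matching.
> 3. For each winner $i$, compute the numbers $\pi_{ij}$ and the contract (3).
> 4. Winner $i$ transmits at power $\tilde P_i=\tilde q_i-b_i$ and is paid $\tilde p_i$. Other relays are paid nothing.

*Fig. 1. The tapered auction.*

Let $\tau_i$ be the supremum of the bids $\beta$ with $q(\beta)>0$, and $\tau_i=0$ if there are none. The next lemma shows that the new powers are admissible and that the payments are small.

**Lemma 3.** Suppose relay $i$ bids $\alpha_i$ and wins, with VCG power $P_i$. Then
$$\lambda_i(u_i)P_i\le\tilde P_i\le P_i,\qquad \tilde p_i\le\tau_ib_i+2\lambda_i(0)+\int_0^\infty\lambda_i .$$
Also, $\tilde p_i-\alpha_i\tilde q_i\le u_i$ and $(\tau_i-\alpha_i)b_i\le u_i$.

*Proof.* We drop the index $i$. If $\alpha\ge g_0$, Lemma 2(d) gives $b=P=0$, and the claims are immediate.

Otherwise let $\alpha\in[g_{m+1},g_m)$. Put $\beta_n=g_n$ and $(q_n,p_n)=K_n$ for $n\le m$. Put $\beta_{m+1}=\alpha$ and $(q_{m+1},p_{m+1})=K(\alpha)$. By Lemma 2, $q_0=0$, and both $q_n$ and $p_n$ are nondecreasing in $n$. Define
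$$P^{(n)}=(q_n-b)^+,\qquad v(\beta)=\int_\beta^{g_0}(q(y)-b)^+dy,\qquad T_n=\beta_nP^{(n)}+v(\beta_n).$$

By Lemma 2(a), $q(y)\ge b$ for $y<\tau$ and $q(y)=0$ for $y>\tau$. Moreover, $q_n>0$ implies $\beta_n\le\tau$, and $q_n=0$ implies $T_n=0$. Lemma 2(b) gives $p_n-p_0=\beta_nq_n+\int_{\beta_n}^{g_0}q$. Therefore
$$(q_n,\ p_n-p_0)=(P^{(n)},T_n)+\mathbf 1\{q_n>0\}\,(b,\tau b).$$

If $b>0$, there is exactly one $n$ with $q_n=0<q_{n+1}$. For this $n$ we have $K_n=(0,0)$, so $u(g_n)=0$ and $\omega_n=\lambda(0)=1$. Hence, for every $b\ge0$,
$$\tilde P=\sum_{n=0}^m\omega_n\big(P^{(n+1)}-P^{(n)}\big),\qquad \tilde p=\tau b+\sum_{n=0}^m\omega_n(T_{n+1}-T_n).$$
For $n\le m$ we have $\lambda(u(\alpha))\le\omega_n\le1$. This proves the bounds on $\tilde P$.

The sequence $T_n$ starts at $0$ and is nondecreasing: its increments are those of $p_n$, except possibly for one step that starts from $T_n=0$. By Lemma 2(b) and (c),
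$$T_{n+1}\le1+v(\beta_{n+1})\le1+\int_{g_{n+1}}^{g_n}\frac{dy}y+v(g_n)\le2+u(g_n).$$
Thus $\omega_n\le\lambda((y-2)^+)$ for all $y\in[T_n,T_{n+1}]$. Summing over $n$,
$$\tilde p-\tau b\le\int_0^\infty\lambda((y-2)^+)\,dy=2\lambda(0)+\int_0^\infty\lambda .$$

Next, $\tilde p-\alpha\tilde q=\sum_n\omega_n[(p_{n+1}-p_n)-\alpha(q_{n+1}-q_n)]$. The brackets are nonnegative by Lemma 2(a), and they sum to $u(\alpha)-u(g_0)$. So $\tilde p-\alpha\tilde q\le u(\alpha)$. Finally, $u(\alpha)\ge\int_\alpha^{g_0}q\ge(\tau-\alpha)b$. ∎

**Theorem 1.** For any tapers, the auction in Fig. 1 is truthful and IR. It uses the matching of the VCG auction, and on no link is its power or interference cost larger.

*Proof.* Fix $i$ and the other bids. Formula (3) also describes the outcome when $i$ loses, because then $K(\beta)$ and all the $K_n$ in (3) equal $(0,0)$. So for every bid $\beta$, relay $i$ receives the contract $\sum_{n\ge0}\omega_n(Z_n(\beta)-K_n)$, where
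$$Z_n(\beta)=\begin{cases}K_n,&\beta\ge g_n,\\ K(\beta),&g_{n+1}\le\beta<g_n,\\ K_{n+1},&\beta<g_{n+1}.\end{cases}$$
Only finitely many terms are nonzero, and $\omega_n$ and $K_n$ do not depend on $\beta$. Every value of $Z_n$ lies in the menu. By Lemma 2(a) and the choice of $K_{n+1}$, its consumption lies between those of $K_n$ and $K_{n+1}$.

We claim that $Z_n(\alpha_i)$ maximizes $p-\alpha_iq$ over all values of $Z_n$.

- If $g_{n+1}\le\alpha_i<g_n$, it does so over the whole menu.
- If $\alpha_i\ge g_n$, write $p-\alpha_iq=(p-g_nq)-(\alpha_i-g_n)q$. Both terms are maximized by $K_n$.
- If $\alpha_i<g_{n+1}$, write $p-\alpha_iq=(p-g_{n+1}q)+(g_{n+1}-\alpha_i)q$. Both terms are maximized by $K_{n+1}$.

The weights $\omega_n$ are positive, so bidding $\alpha_i$ is optimal. The bid $g_0$ yields utility $0$, which gives IR. The last assertion follows from Lemma 3. ∎

We next bound the running time. As in [1], $\mathcal H=(R+D)^2\log(R+D)+(R+D)RD$ bounds the time of the Hungarian algorithm. We count as one step the evaluation of a taper, or finding the largest optimal power on one link for one bid. Let $N=1+\max_i(\ln(g_0/\alpha_i))^+$.

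**Proposition 1.** The auction in Fig. 1 runs in time $O(\mathcal H+D^2N)$.

*Proof.* Find the optimal matching $M$ in time $O(\mathcal H)$. Form a digraph on the destinations and one extra node $o$, with the following arcs.

- If $j$ is matched to relay $l$, there is an arc $j\to j'$ of length $w_{lj}-w_{lj'}$ for each link $(l,j')$, meaning that $l$ moves to $j'$. There is also an arc $j\to o$ of length $w_{lj}$, meaning that $l$ is dropped.
- If $j$ is unmatched, there is an arc $j\to o$ of length $0$.
- For each $j$, there is an arc $o\to j$ of length $-\max\{0,\max_{l\text{ unmatched}}w_{lj}\}$, meaning that $j$ is left empty or takes an idle relay.

A simple cycle describes a change of $M$, and its length is the weight lost. Hence no cycle is negative. All distances $d(\cdot,\cdot)$ can be found in time $O(D^3)=O(\mathcal H)$.

For $(i,k)\in M$ we claim that
$$\mathrm{OPT}^{-i}=\mathrm{OPT}-w_{ik}-d(o,k),\qquad \mathrm{OPT}^{-i,-j}=\mathrm{OPT}-w_{ik}-d(j,k).$$
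Deleting $(i,k)$ and making the moves along a shortest simple path gives a matching of the stated weight. Conversely, let $M'$ be optimal in the reduced network. Since $M$ is optimal, each component of $M\triangle M'$ that contains no deleted node can be switched back to $M$ without loss. The remaining one or two alternating paths describe a path to $k$, from $o$ or from $j$ respectively. This proves the claim, and gives $\mathrm{OPT}^{-i}$ and all $\pi_{ij}$ for every winner.

Each winner needs at most $N$ contracts $K_n$, and each takes $O(D)$ steps. ∎

The corresponding bound in [1] is $O(D\mathcal H)$.

Our utility guarantees rest on one consequence of Lemma 3 and (1). For every winner $i$, assigned to $j$,
$$V_{ij}(\tilde P_i)-\tilde p_i\ \ge\ V_{ij}(P_i)-\tau_ib_i-h_i,\qquad h_i:=\ln\frac1{\lambda_i(u_i)}+2\lambda_i(0)+\int_0^\infty\lambda_i. \tag{4}$$
If all $b_i=0$, the right side is at least $w_{ij}-h_i$. The loss is then at most the sum of $h_i$ over the winners.

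### 5.2 Zero Processing Power Case

Define
$$\ell(u)=\ln(1+u)+2\ln\big(1+\ln(1+u)\big).$$
This function is increasing and concave, with $\ell(0)=0$ and $\ell'(u)\le3/(1+u)$. The substitution $y=\ln(1+u)$ shows that $\int_0^\infty e^{-\ell}=1$. Put
$$L_1(x)=\ell(x),\qquad L_D(x)=D\ln(1+x/D)\quad(D\ge2).$$

For $D=1$ we use the taper $e^{-\ell}$. For $D\ge2$, the other bids indicate the scale of the market, and we use
$$\lambda_i(u)=\frac1{5(S_i+u)}\sqrt{\frac{S_i}{1+u}},\qquad S_i=1+\frac{\mathrm{OPT}^{-i}}D. \tag{5}$$

**Theorem 2.** Suppose all $b_i=0$. With these tapers, the auction in Fig. 1 is deterministic, truthful and IR. For all valuations,
$$U\ \ge\ \mathrm{OPT}-L_D(\mathrm{OPT})-4D .$$

*Proof.* $S_i$ does not depend on the bid of $i$, so Theorem 1 applies. If $D=1$, then $h_i=\ell(u_i)+3\le\ell(\mathrm{OPT})+3$, and (4) gives the bound.

Let $D\ge2$. We have $\lambda_i(0)\le1/5$ and
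$$\int_0^\infty\lambda_i\le\frac15\int_0^\infty\frac{\sqrt{S_i}\,du}{\sqrt u\,(S_i+u)}=\frac\pi5 .$$
If there are fewer than $D$ winners, add dummy indices with $u_i=0$ and $S_i=1+\mathrm{OPT}/D$. This only adds positive terms to
$$\sum_i\ln\frac1{\lambda_i(u_i)}=D\ln5+\sum_i\ln(S_i+u_i)+\frac12\ln\frac{\prod_i(1+u_i)}{\prod_iS_i}.$$

By (2), $\sum_iu_i\le\mathrm{OPT}$. So the mean of the numbers $S_i+u_i$ is at most $2(1+\mathrm{OPT}/D)$. By concavity, the middle sum is at most $L_D(\mathrm{OPT})+D\ln2$.

Also $\mathrm{OPT}^{-i}=\mathrm{OPT}-u_i\ge\sum_{k\ne i}u_k$. The inequality of arithmetic and geometric means gives
$$S_i\ge\frac1D\sum_{k\ne i}(1+u_k)\ge\Big(1-\frac1D\Big)\prod_{k\ne i}(1+u_k)^{1/(D-1)} .$$
Multiplying over $i$ and using $(1-1/D)^D\ge1/4$, we get $\prod_iS_i\ge\frac14\prod_i(1+u_i)$. Hence
$$\sum_i\ln\frac1{\lambda_i(u_i)}\le L_D(\mathrm{OPT})+D\ln10+\ln2\le L_D(\mathrm{OPT})+2.65D. \tag{6}$$
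Since $2.65+(2+\pi)/5<4$, the bound follows from (4). ∎

Thus the BS keeps a fraction of OPT that tends to $1$ as $\mathrm{OPT}/D$ grows, even when the relays face no competition. When competition is strong the $u_i$ are small, and a bound in terms of them is more informative.

**Theorem 3.** Suppose all $b_i=0$. Let $r:[0,\infty)\to[0,\infty)$ be nondecreasing and satisfy Kraft's inequality $\int_0^\infty e^{-r(u)}du\le1$. With the taper $e^{-r}$,
$$\mathrm{OPT}-U\le\sum_{\text{winners }i}\big(r(u_i)+3\big).$$
For $r=\ell$, the loss is at most $D\,\ell(\Delta/D)+3D$, where $\Delta$ is the loss of the VCG auction on the same instance.

*Proof.* In (4), $h_i\le r(u_i)+3$. The second claim follows from the concavity of $\ell$ and $\ell(0)=0$. ∎

### 5.3 Linear Interference Cost Case

Additive bounds say nothing when $\mathrm{OPT}/D$ is small. We now give a multiplicative bound.

Let $G_{ij}(P)=\ln(1+\sigma_{ij}(P))-\ln(1+\sigma_{ij}(0))$, and let $\hat P_{ij}$ be the least admissible power at which $G_{ij}$ is largest. A link has *headroom* if
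$$G_{ij}(\hat P_{ij}/2)\ge\tfrac34\,G_{ij}(\hat P_{ij}).$$

In all four schemes there are $\gamma'\ge\gamma''\ge0$ such that, on $[0,\hat P_{ij}]$,
$$G_{ij}(P)=\ln\frac{1+\gamma'P}{1+\gamma''P}. \tag{7}$$
For amplify-and-forward, $\gamma''=\gamma_{ij}/(1+\xi_i)$ and $\gamma'=\gamma''(1+\eta_j+\xi_i)/(1+\eta_j)$. For the other schemes $\gamma''=0$.

In the latter case, $\gamma'\hat P_{ij}\ge11$ implies headroom, because $(1+y/2)^4\ge(1+y)^3$ for $y\ge11$. For normal relaying, an SINR of $10.5$ dB at the largest admissible power is therefore enough.

**Theorem 4.** Suppose all $b_i=0$, all interference costs are linear, $C_{ij}(P)=c_{ij}P$, and all links have headroom. With the taper $\lambda(u)=\frac12e^{-\ell((u-20)^+)}$, for all valuations,
$$U\ge\max\Big\{\tfrac14\mathrm{OPT},\ \ \mathrm{OPT}-D\,\ell(\Delta/D)-13D\Big\}.$$

*Proof.* Here $2\lambda(0)+\int\lambda=11.5$, so $h_i\le\ell((u_i-20)^+)+12.2$. This gives the second bound. For the first, we show that a winner $i$ assigned to $j$ contributes at least $w_{ij}/4$ to $U$.

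Suppose $u_i=20+y$ with $y>0$. Then $\ell(y)\le3\ln(1+y)\le\frac34y+2$, by the tangent at $y=3$. So $h_i\le\frac34y+14.2\le\frac34u_i\le\frac34w_{ij}$, and (4) gives the claim.

Suppose $u_i\le20$, and write $P=P_i$. All weights in (3) equal $1/2$. Thus $\tilde P_i=P/2$ and $\tilde p_i\le(u_i+\alpha_iP)/2$. Let $f(y)=G_{ij}(y)-(\alpha_i+c_{ij})y$. Then $P$ maximizes $f$, we have $P\le\hat P_{ij}$, and $w_{ij}=V_{ij}(0)+f(P)$.

We claim that $f(P/2)\ge\frac34f(P)$. This is clear if $P=0$, and follows from headroom if $P=\hat P_{ij}$. Otherwise $f'(P)=0$. By (7),
$$G_{ij}'(y)=\frac{\gamma'-\gamma''}{(1+\gamma'y)(1+\gamma''y)},$$
so $f'$ is convex. Consider the line through $(P/2,f'(P/2))$ and $(P,0)$. The function $f'$ lies above this line on $[0,P/2]$ and below it on $[P/2,P]$. The integral of the line over the first interval is three times its integral over the second. Hence $f(P/2)\ge3(f(P)-f(P/2))$, as claimed.

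The contribution of $i$ is therefore at least
$$V_{ij}(0)+f(P/2)-\tfrac12u_i\ge\tfrac34w_{ij}-\tfrac12w_{ij}=\tfrac14w_{ij}.\qquad∎$$

### 5.4 Arbitrary Processing Power Case

Processing power cannot be tapered, so the term $\tau_ib_i$ in (4) needs a different remedy. If $b_i>0$, let $B_i$ be the largest value $V_{ij}(P)$ over links $(i,j)$ and admissible $P\le b_i$. If $b_i=0$ or $i$ has no links, let $B_i=0$. Define the *rigid value* of an allocation by
$$B(x)=\sum_{(i,j)\in x}\min\{V_{ij}(P_i),B_i\}.$$
The auction is given in Fig. 2.

> 1. Draw $t\in[1/e,1]$ with density $1/t$, independently of the bids.
> 2. Replace each $V_{ij}$ by $V^t_{ij}=V_{ij}-t\min\{V_{ij},B_i\}$.
> 3. Run Fig. 1 on these values. Use the tapers of Theorem 2, computed from these values, with $\lambda_i(0)$ reset to $1$.

*Fig. 2. Auction for arbitrary processing powers.*

**Theorem 5.** The auction in Fig. 2 is truthful and IR for every realization of $t$. For all valuations,
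$$\mathbb E[U]\ \ge\ \max_x\Big\{\mathrm{SW}(x)-\frac1eB(x)\Big\}-L_D(\mathrm{OPT})-7D .$$

*Proof.* The map $y\mapsto y-t\min\{y,B_i\}$ is nondecreasing and 1-Lipschitz, and it fixes $0$. So $V^t_{ij}$ satisfies (1), the same $g_0$ can be used, and Theorem 1 applies.

Let $\Phi(t)=\max_x\{\mathrm{SW}(x)-tB(x)\}$, and let $x_t$ be the maximizer selected in step 3, before tapering. The function $\Phi$ is convex and Lipschitz, with $\Phi'(t)=-B(x_t)$ almost everywhere. Hence
$$\mathbb E[tB(x_t)]=\Phi(1/e)-\Phi(1). \tag{8}$$

Fix $t<1$. Below, $u_i$, $\tau_i$ and $h_i$ refer to the values $V^t$. Every link used in $x_t$ has $V^t_{ij}(P_i)\ge0$, so $B(x_t)\ge0$ and $\Phi(t)\le\mathrm{OPT}$.

The proof of (6) did not use $b_i=0$, and raising $\lambda_i(0)$ cannot increase its left side. As $2.65+2+\pi/5<6$, the $h_i$ of the winners sum to at most $L_D(\mathrm{OPT})+6D$. This also holds for $D=1$.

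The true values satisfy (1), so Lemma 3 gives (4) for the true values too. Summing over winners,
$$U\ge\Phi(t)+tB(x_t)-\sum_{\text{winners }i}(\tau_i-\alpha_i)b_i-L_D(\mathrm{OPT})-6D. \tag{9}$$

We claim that $\tau_ib_i\le1+(1-t)B_i$. Suppose $\tau_ib_i>1$, and take any bid $\beta\in(1/b_i,\tau_i)$. At this bid, relay $i$ wins with a power $P\le1/\beta<b_i$, by Lemma 2(c). So $V^t_{ij}(P)\le(1-t)B_i$. Its contract is at least as good as $(0,0)$, which forces $\beta b_i\le(1-t)B_i$. Letting $\beta\uparrow\tau_i$ proves the claim.

Take an optimal allocation for the values $V^1$ in which every link has positive weight, and let $A$ be its set of relays. On each of its links $V_{ij}(P)>B_i$, so $V^t_{ij}(P)=V^1_{ij}(P)+(1-t)B_i$. Apply (2) to the values $V^t$, and sum its inequalities over these links. This gives
$$\Phi(t)\ge\Phi(1)+(1-t)\sum_{i\in A}B_i+\sum_{i\notin A}u_i .$$

Now bound $(\tau_i-\alpha_i)b_i$ by $1+(1-t)B_i$ for winners in $A$, and by $u_i$ for the other winners (Lemma 3). The sum in (9) is then at most $\Phi(t)-\Phi(1)+D$. Therefore
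$$U\ge tB(x_t)+\Phi(1)-L_D(\mathrm{OPT})-7D.$$
Taking expectations and using (8) completes the proof. ∎

## 6 Comparison of Proposed Auctions with Other Truthful Auctions

### 6.1 The VCG Auction

Theorem 3 replaces the VCG loss per destination by roughly its logarithm. Its additive constant may be unwelcome when $\Delta$ is small, but delaying the taper removes this drawback.

**Proposition 2.** Suppose all $b_i=0$, and let $\varepsilon>0$. With the taper $e^{-\ell((u-4/\varepsilon)^+)}$, for all valuations,
$$\mathrm{OPT}-U\le\min\big\{(1+\varepsilon)\Delta,\ \ D\,\ell(\Delta/D)+(3+4/\varepsilon)D\big\}.$$

*Proof.* Let $y=(u_i-4/\varepsilon)^+$. By (1) and Lemma 3, the contribution of winner $i$ falls short of $w_{ij}$ by at most
$$\ell(y)+\tilde p_i-\alpha_i\tilde P_i\le\ell(y)+\min\{u_i,\ 3+4/\varepsilon\}.$$
This gives the second bound. If $y=0$, the right side is at most $u_i$. If $y>0$, it equals $u_i+\ell(y)-(y-3)^+$. Since $\ell'\le1$ on $[3,\infty)$, this is at most $u_i+\ell(3)\le u_i+4\le(1+\varepsilon)u_i$. ∎

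### 6.2 Arbitrary Truthful Auctions

In this subsection, an *auction* is any measurable, possibly randomized, auction that is truthful and IR in expectation over its own randomness. It may be tailored to the network. All results hold for every $R\ge D\ge1$.

Fix all bids but that of relay $i$. Let $q(\alpha)$ and $p(\alpha)$ now denote its expected consumption and payment. Its utility $p(\alpha)-\alpha q(\alpha)$ is nonnegative and convex, with subgradient $-q(\alpha)$. So, as in [4], [6],
$$p(\alpha)\ge\alpha q(\alpha)+\int_\alpha^\infty q(y)\,dy. \tag{10}$$

We use diagonal networks. There $\mathrm{OPT}=\sum_{i\le D}w_{ii}^+$, and relays $i>D$ contribute at most $0$ to $\mathbb E[U]$. We draw $\alpha_1,\dots,\alpha_D$ independently, and bound the contribution of each relay with the other bids fixed. If $\gamma=1$ and $b_i=0$, Jensen's inequality bounds this contribution by $\ln(1+q(\alpha))-p(\alpha)$.

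**Theorem 6.** Consider diagonal networks with all $b_i=0$.

(a) For every $s\ge1$ there is such a network in which every auction, for some valuations with $\mathrm{OPT}\le sD$, has expected loss at least $D(\ln s-2)$.

(b) Let $r\ge0$ be nondecreasing. Suppose that each such network has an auction whose expected loss is always at most $\sum r(u_i)$, summed over the VCG winners. Then $\int_0^\infty e^{-r(u)}du\le2e$.

*Proof.* Take $\gamma=1$, $P_m=e^s$ and $\alpha_i=e^{-\theta_i}$ with $\theta_i\in[0,s]$. Then $u_i=w_{ii}\in[\theta_i-1,\theta_i]$ for $i\le D$.

Fix the other bids, and write $\theta=\theta_i$. Let $\Lambda(\theta)$ be $w_{ii}$ minus the expected contribution of $i$, and put $\rho(\theta)=\int_0^\theta e^{-y}q(e^{-y})\,dy$. By (10),
$$\Lambda(\theta)\ge\theta-1-\ln\big(1+q(e^{-\theta})\big)+\rho(\theta).$$
Consequently,
$$\int_0^se^{-\Lambda(\theta)}d\theta\le e\int_0^s\big(e^{-\theta}+\rho'(\theta)\big)e^{-\rho(\theta)}d\theta\le2e .$$

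Let each $\theta_i$ have a density $f$ on $[0,s]$ that is bounded away from $0$ and $\infty$. By Jensen's inequality,
$$\mathbb E[\Lambda+\ln f]=-\mathbb E\ln\big(e^{-\Lambda}/f\big)\ge-\ln(2e).$$
Averaging over the other bids and summing over $i\le D$, the average loss is at least
$$D\big(\mathbb E[-\ln f(\theta)]-\ln(2e)\big). \tag{11}$$

For (a), take $f=1/s$. For (b), take $f=e^{-r}/Z$ with $Z=\int_0^se^{-r}$. Then (11) equals $D(\mathbb E[r(\theta)]+\ln Z-\ln(2e))$. By assumption the average loss is at most $D\,\mathbb E[r(\theta)]$, so $Z\le2e$. Now let $s\to\infty$. ∎

**Remark 2.** Theorem 6 has three consequences for zero processing powers.

1. For $D\ge2$ and $s\ge1$, the least worst-case loss over instances with $\mathrm{OPT}\le sD$ lies between $D(\ln s-2)$ and $D(\ln s+5)$. The auction of Theorem 2 attains the upper bound for all $s$ at once.
2. If a loss function $r$ is achievable as in (b), then $r+\ln(2e)$ satisfies Kraft's inequality. By Theorem 3, a deterministic tapered auction achieves $r+5$ in every network.
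3. In a diagonal network with $D=1$, we have $u_1=\mathrm{OPT}$. So (b) rules out a loss of $\ln(1+\mathrm{OPT})+\ln(1+\ln(1+\mathrm{OPT}))+O(1)$. The different form of $L_1$ is therefore necessary.

**Theorem 7.** There is a network satisfying the hypotheses of Theorem 4 in which no auction guarantees $\mathbb E[U]\ge c\cdot\mathrm{OPT}$ for a constant $c>1/4$.

*Proof.* Take a diagonal network with $\gamma=1$, $P_m=11$ and $b_i=0$. Let $\alpha_i=1-y$ with $y\in[\delta,1/2]$, where $\delta>0$. Then
$$w_{ii}=w(y):=\max_{q\ge0}\,[\ln(1+q)-(1-y)q]=-\ln(1-y)-y=\tfrac12y^2+O(y^3).$$

Draw each $y$ in proportion to the measure $\mu$ with density $y^{-3}$ on $[\delta,1/2)$ and an atom of mass $2$ at $1/2$. Thus $\mu([y,1/2])=1/(2y^2)$.

Write $q$ as a function of $y$. By (10), the contribution of a relay is at most $\ln(1+q(y))-(1-y)q(y)-\int_\delta^yq$. Exchanging the order of integration, its $\mu$-integral is at most
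$$\int_\delta^{1/2}\frac{\ln(1+q(y))-(1-y/2)q(y)}{y^3}\,dy+2w(\tfrac12)\le\int_\delta^{1/2}\frac{w(y/2)}{y^3}\,dy+O(1)=\tfrac18\ln\tfrac1\delta+O(1).$$
On the other hand, $\int w\,d\mu=\frac12\ln\frac1\delta+O(1)$. Letting $\delta\downarrow0$ gives $c\le1/4$. ∎

**Theorem 8.** For every $B\ge e$ there is a network in which $B(x)\le DB$ and $\mathrm{OPT}\le DB$ always hold, and every auction has expected loss at least $D(B/e-\ln B-2)$ for some valuations. Hence the coefficient $1/e$ in Theorem 5 cannot be reduced.

*Proof.* Take a diagonal network with $\gamma=e^B-1$ and $P_m=b_i=1$. Then $B_i=B$ for $i\le D$. Draw each $\alpha_i$ from $[1,\bar\alpha]$, where $\bar\alpha=1+(1-1/e)B\le B$, with distribution function
$$F(\alpha)=\frac B{e(B+1-\alpha)} .$$
This distribution has an atom of mass $1/e$ at $1$, and $\mathbb E[B+1-\alpha]=2B/e$.

Let $z(\alpha)\le q(\alpha)$ be the probability that relay $i$ wins. By (10), its contribution is at most $(B+1-\alpha)z(\alpha)-\int_\alpha^{\bar\alpha}z$. On $(1,\bar\alpha)$ we have $(B+1-\alpha)F'(\alpha)=F(\alpha)$. So on taking expectations only the atom remains, and the average contribution is at most $B/e$.

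Using the power $1/B$ and (1), we get $w_{ii}\ge B-\ln B-\alpha_i-1$. The mean of this lower bound is $2B/e-\ln B-2$. Subtracting and summing over $i\le D$ proves the bound. The last claim follows by letting $B\to\infty$, since $L_D(DB)=O(D\ln B)$. ∎

## 7 Numerical Illustration

Table 1 evaluates our formulas for the network of Example 1; it is not a simulation. For $\theta\le20$, the auction of Theorem 4 halves both the power and the payment. The BS then earns exactly
$$\ln\frac{1+e^\theta}2-\frac\theta2=\ln\cosh\frac\theta2$$
per destination.

*Table 1. BS utility per destination in Example 1, rounded to two decimals. A dash marks a negative bound.*

| $\theta$ | Full information | VCG auction | Theorem 4 (exact) | Theorem 2 (lower bound) |
|---|---|---|---|---|
| 2 | 1.14 | 0 | 0.43 | – |
| 5 | 4.01 | 0 | 1.81 | – |
| 10 | 9.00 | 0 | 4.31 | 2.70 |
| 20 | 19.00 | 0 | 9.31 | 12.00 |

The last column assumes $D\ge2$, and is positive once $\mathrm{OPT}/D\ge6$. Below that level, Theorem 4 is the useful guarantee. These gains in utility are obtained by lowering powers, so they come with lower data rates. By Lemma 3, the rate of the link of winner $i$ falls by at most $\frac W2\log_2(1/\lambda_i(u_i))$.

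## 8 Conclusions

We strengthened the truthfulness and individual rationality theorem of [1] for relay selection with power control by adding worst-case guarantees on the BS's utility. Without processing power, the least achievable loss per destination is logarithmic in the surplus per destination, and for $D\ge2$ a deterministic auction attains it up to an additive constant. With linear interference costs and headroom as well, the best guaranteed fraction of OPT is $1/4$. With processing power, a further $1/e$ fraction of the rigid value is lost.

We have not optimized the additive constants. We have also shown only that each of the two main loss terms in Theorem 5 is needed on its own. Their best joint trade-off remains open.
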